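\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\hT}{\hat{\mathcal{T}}}
\DeclareMathOperator{\dv}{div}

\title{Map-Free Constrained Stabilization of Strongly Accessible Control-Affine Systems in Dimension Three and Higher}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the safe stabilization of a known control-affine system, with drift and convex input constraints, when the state constraints can be sensed only near the current state. The system is strongly accessible and smoothly stabilizable near the target. The safe set is compact and is described by an unknown member of a $C^1$-compact family of strict control barrier functions. We prove that in state dimension at least three, neither a map nor a memory is needed: if safe almost global stabilization is possible for each member separately, then one static law of arbitrarily small sensing range achieves it for all members. This fails in dimension two. We apply the result to second-order systems on the $n$-sphere with bounded input and arbitrary unknown closed obstacles, under a clearance and braking-distance condition on the initial state, and to underactuated plants near a compact manifold of linearly controllable equilibria.
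\end{abstract}

\section{Introduction}
A spacecraft avoiding forbidden pointing directions and an aerial vehicle flying through clutter have inertia and limited actuation, and may discover their constraints only when close to them. A static feedback driven by local measurements is the simplest controller for such tasks. Its well-known weakness is that it can be trapped by an undesired equilibrium or a closed orbit.

In \cite{ST}, Sawant and Tayebi achieve safe, almost global stabilization of second-order systems on the $n$-sphere. Their explicit design needs smooth, star-shaped and well-separated obstacles, with a known center for each. They leave open the removal of smoothness and separation, and the treatment of input bounds. With a map, smooth feedback planners are constructed in \cite{RK,AL}. In \cite{Rif}, smooth almost globally stabilizing feedback is derived from a global control-Lyapunov function, and converse results on barrier functions appear in \cite{MC}. Without a map, the memoryless law of \cite{AK} handles convex obstacles under a curvature condition. General planar shapes are handled with memory in \cite{LS,SPT}, and with randomized switching in \cite{MHS}.

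These results suggest that a controller must rely on a map, on internal states, or on special obstacle geometry. We show that, as far as existence is concerned, it needs none of them. Consider a strongly accessible control-affine plant of dimension at least three with a smooth local stabilizer, and a compact family of compact safe sets defined by strict barrier functions. If safe almost global stabilization is possible with full knowledge of each safe set, then it is possible with one static, locally sensing law (Theorem~\ref{thm}). The plant may be underactuated, its inputs may be bounded, and its drift may make motions irreversible. The dimension bound is sharp (Proposition~\ref{prop:plane}). For the model of \cite{ST}, we remove star-shapedness, smoothness and separation and impose an input bound, for initial states with enough clearance to brake and to reach the target (Proposition~\ref{prop:sphere}).

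The idea is to store a search program in the state itself. The step of the program is recorded by which of many thin tubes the state occupies, and in dimension three these tubes can pass one another. Several ingredients are borrowed. Density functions and their convexity are due to \cite{Ran,PPR}, and feedback is obtained by averaging open-loop motions in, for example, \cite{Ela}. Chains of funnels come from \cite{BRK}, universal traversal sequences from \cite{AKL}, and the encoding of computation in three-dimensional flows from \cite{Moo}. The genericity of controls with controllable linearization is due to \cite{Son,Cor}; we prove the version that we use.

\section{Notations and preliminaries}
The state space $\mc X$ is a Riemannian manifold of dimension $N$ without boundary. Volume, divergence and the open ball $B(\bxi,r)$ refer to its metric. The interior and closure of a set $\mc A$ are $\mc A^\circ$ and $\overline{\mc A}$, and $d_{\mc A}$ is the distance to $\mc A$. Smooth means $C^\infty$. For $\mb x\in\mathbb S^n$, let $\mb P(\mb x)=\mb I-\mb x\mb x^\top$.

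\noindent{\bf Almost global stability:} An equilibrium is almost globally asymptotically stable on a forward invariant set if it is asymptotically stable and attracts every point of that set outside a subset of zero volume.

\noindent{\bf Regular trajectories:} A trajectory of a control-affine system is \emph{regular} on a time interval $I$ if the linearization along it is controllable on $I$. Equivalently, the state at the end of $I$ is a submersive function of control variations supported in $I^\circ$. Regularity passes to larger intervals and is invariant under time reversal. It persists under small changes of the initial state and $L^1$-small changes of the control.

\section{Problem statement}
Consider the system
\begin{equation}\label{sys}
\dot\bxi=\mb F(\bxi,\mb u)=\mb f(\bxi)+\mb G(\bxi)\mb u,\qquad \mb u\in\Omega,
\end{equation}
where $\mb f$ and the columns $\mb g_i$ of $\mb G$ are smooth vector fields. The set $\Omega\subset\mathbb R^\ell$ is convex with nonempty interior, and may be bounded. The target is $\bxi_d\in\mc X$.

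\begin{assumption}\label{as:plant}
The Lie algebra generated by the fields $\mathrm{ad}_{\mb f}^j\mb g_i$, $j\ge0$, has rank $N$ everywhere (strong accessibility). Some smooth $\Omega$-valued feedback $\mb k_0$, defined near $\bxi_d$, makes $\bxi_d$ asymptotically stable.
\end{assumption}

An environment is described by a $C^1$ function $h:\mc X\to\mathbb R$ with $h(\bxi_d)>0$. Its safe set $\mc S_h$ is the connected component of $\{h\ge0\}$ containing $\bxi_d$. The designer knows only a family $\mc H$ containing $h$.

\begin{assumption}\label{as:h}
The family $\mc H$ is compact for $C^1$ convergence on compact sets. For each $h\in\mc H$, the set $\mc S_h$ is compact, and at every $\bxi\in\mc S_h$ with $h(\bxi)=0$ there is $\mb u\in\Omega$ with $dh\cdot\mb F(\bxi,\mb u)>0$.
\end{assumption}

The last condition is the strict form of the control barrier condition \cite{Ames}. Section~\ref{sec:app} constructs such families from arbitrary closed obstacles.

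A $C^1$ feedback $\mb k:\mc S_h\to\Omega$ \emph{solves} the environment $h$ if, in closed loop:
\begin{enumerate}
\item $\mc S_h$ is forward invariant;
\item $\bxi_d$ is almost globally asymptotically stable on $\mc S_h$.
\end{enumerate}

\begin{definition}
A \emph{reactive law of range $R$} is a family of feedbacks $\mb k_h:\mc S_h\to\Omega$, $h\in\mc H$, such that $\mb k_h(\bxi)=\mb k_{h'}(\bxi)$ whenever $\bxi\in\mc S_h\cap\mc S_{h'}$ and $h=h'$ on $B(\bxi,R)$.
\end{definition}

A reactive law is thus a single function of the present state and the present local view. The goal is a reactive law that solves every $h\in\mc H$.

\section{Generic feedback control design}
A \emph{primitive} is a pair $(\rho,\mb m)$ of $C^1$ maps with $\rho\ge0$ and $\mb m(\bxi)\in\rho(\bxi)\Omega$. Its \emph{source} is $\dv(\rho\mb f+\mb G\mb m)$. By convexity, a positive combination of primitives is a primitive. We use feedbacks of the form
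\begin{equation}\label{law}
\mb k_h=\frac1\rho\sum_a\mb m_a,\qquad\rho=\sum_a\rho_a,
\end{equation}
where the finite sums run over primitives that are switched on by local tests on $h$. Where $\rho>0$, one has $\mb k_h\in\Omega$ and
\begin{equation}\label{add}
\rho\,\mb F(\cdot,\mb k_h)=\sum_a(\rho_a\mb f+\mb G\mb m_a).
\end{equation}
The next lemma is a form of the criterion of \cite{Ran}.

\begin{lemma}\label{lem:vol}
Let $\mc S_h$ be forward invariant under \eqref{law}, with $\rho>0$ on $\mc S_h$. Let $\mc T$ be a closed set such that the sum of the sources is positive on $\mc S_h\setminus\mc T^\circ$. Then the volume of the set $\mc Z_t$ of initial states that avoid $\mc T$ during $[0,t]$ decays exponentially in $t$.
\end{lemma}
\begin{proof}
By compactness, $\dv(\rho\mb F(\cdot,\mb k_h))\ge c\rho$ on $\mc S_h\setminus\mc T^\circ$ for some $c>0$. For the flow $\Phi_t$, Liouville's formula gives $e^{ct}\int_{\mc Z_t}\rho\le\int_{\Phi_t(\mc Z_t)}\rho\le\int_{\mc S_h}\rho$.
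\end{proof}

We will construct a locally determined set $\mc T$ from which every trajectory converges to $\bxi_d$. This leads to the main result.

\begin{theorem}\label{thm}
Let $N\ge3$. Under Assumptions~\ref{as:plant} and~\ref{as:h}, the following statements are equivalent:
\begin{enumerate}
\item\label{s1} Each $h\in\mc H$ is solved by some feedback.
\item\label{s2} For each $h\in\mc H$, every point of $\mc S_h^\circ$ can be steered within $\mc S_h^\circ$ into every neighborhood of $\bxi_d$ by a bounded measurable $\Omega$-valued control.
\item\label{s3} For every $R>0$, some reactive law of range $R$ solves every $h\in\mc H$.
\end{enumerate}
In Statement~\ref{s3}, the law can be chosen so that $\mb k_h$ is smooth whenever $h$ is. Moreover, for each $h$ and each neighborhood of $\bxi_d$, the volume of the initial states whose trajectories are outside that neighborhood at some time after $t$ decays exponentially in $t$.
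\end{theorem}
\begin{proof}See Appendix~\ref{app:thm}.\end{proof}

\begin{remark}
The law uses the plant model and the exact state. It depends on $h$ partly through threshold tests, so it need not be continuous in $h$. No bound on the number of primitives or on the exponential rate is claimed.
\end{remark}

\section{Construction of the feedback}\label{sec:con}
In this section, $N\ge3$, both assumptions and Statement~\ref{s2} hold, and $R$ is fixed. By the converse Lyapunov theorem \cite{Wil}, there is a smooth $W\ge0$, vanishing only at $\bxi_d$, such that $\{W\le2\}$ is compact and $dW\cdot\mb F(\cdot,\mb k_0)<0$ on $\{0<W\le2\}$. We scale $W$ so that every $h\in\mc H$ is positive on $\{W\le2\}$. A \emph{smooth control} always takes values in $\Omega^\circ$.

\subsection{A finite graph and a cyclic program}
The first lemma needs only strong accessibility.

\begin{lemma}\label{lem:reg}
A trajectory with a smooth control can be made regular on a given interval $I$ by an arbitrarily $C^\infty$-small change of the control supported in $I^\circ$. The state at one chosen end of $I$ can be kept fixed.
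\end{lemma}
\begin{proof}See Appendix~\ref{app:reg}.\end{proof}

An \emph{$\eta$-link} is a pair $(\mc O,\mc O')$ of nonempty precompact open sets of diameter less than $\eta$ with the following property. Each point of $\overline{\mc O}$ is steered to each point of $\overline{\mc O'}$ by a smooth control, along a trajectory of diameter less than $\eta$ that is regular on both halves of its time interval. An \emph{$\eta$-chain} is a sequence $\mc O_0,\dots,\mc O_J$, $J\ge1$, whose consecutive pairs are $\eta$-links, with $\mc O_J\subset\{W<1\}$.

\begin{lemma}\label{lem:chain}
The set $\mc K=\bigcup_h\mc S_h$ is compact, and there are $\epsilon,c>0$ such that:
\begin{enumerate}
\item Every $h\in\mc H$ exceeds $2\epsilon$ on $\{W\le2\}$.
\item Some reactive law $\mb s_h$ of range $R$, drawn from a finite list of smooth feedbacks, satisfies $dh\cdot\mb F(\cdot,\mb s_h)\ge c$ on $\mc S_h\cap\{h\le\epsilon\}$.
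\item For each $\eta>0$ there is a finite family of $\eta$-chains, with $\mc O_i\subset\mc K$ for $i\ge1$, having the following property. If $\bxi\in\mc S_h$ and $h(\bxi)\ge\epsilon$, then some chain has $\bxi\in\mc O_0$ and $h>\epsilon$ on $\mc O_1\cup\dots\cup\mc O_J$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:chain}.\end{proof}

Fix $\eta<R/3$ so small that every $h\in\mc H$ varies by less than $\epsilon/2$ on each ball $B(p,2\eta)$, $p\in\mc K$. Fix the corresponding chains. Let $\Sigma$ be the closed set where $\mb f,\mb g_1,\dots,\mb g_\ell$ span at most a line. It has zero volume, as shown in Appendix~\ref{app:arc}.

Choose distinct \emph{nodes} outside $\Sigma$, one in each set $\mc O_i$, $i\ge1$, of each chain. The nodes of the last sets are \emph{goals}. Draw one edge $p\to q$ if some link $(\mc O,\mc O')$ of a chain has $p\in\mc O$ and $q\in\mc O'$. Call $p$ \emph{active} if $h(p)\ge\epsilon$, and let $A_h(p)$ be the set of its active out-neighbors.

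If $p$ is active, then $h>\epsilon/2$ on $B(p,2\eta)$, so this ball is either contained in $\mc S_h$ or disjoint from it. Thus $A_h(p)\subset\mc S_h$ for every active $p\in\mc S_h$. By Lemma~\ref{lem:chain}, such a node has a path of positive length to a goal through active nodes.

A \emph{rule} $\pi$ assigns to each node $p$, and each nonempty set $A$ of its out-neighbors, an element $\pi(p,A)\in A$. In the environment $h$, it moves $p$ to $\pi(p,A_h(p))$. There is a list of rules $\pi_0,\dots,\pi_{L-1}$, $L\ge3$, with the following property.
\begin{itemize}
\item[(P)] For every $h$ and every active starting node in $\mc S_h$, applying the rules in order produces a walk that visits a goal.
\end{itemize}
Indeed, there are only finitely many pairs formed by a set of active nodes in $\mc S_h$ and a starting node. Treat them one at a time: run the list built so far, and append rules that lead from the node reached to a goal.

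\subsection{Arcs and tubes}
Replace each node $p$ by \emph{stations} $p^j\notin\Sigma$, $j\in\mathbb Z/L$. They are all distinct, and $p^j$ lies in every chain set that contains $p$. For each edge $p\to q$ and each $j$, the link gives a trajectory of diameter less than $\eta$ from $p^j$ to $q^{j+1}$. We call it an \emph{arc} of $p$. Since $L\ge3$, two arcs share at most one endpoint.

\begin{lemma}\label{lem:arc}
The arcs can be chosen injective, with smooth controls and nonvanishing velocity, regular on every subinterval, and meeting one another and the stations only at their endpoints. At each station, the velocities of the incident arcs can be made pairwise nonparallel and contained in an open half-space.
\end{lemma}
\begin{proof}See Appendix~\ref{app:arc}.\end{proof}

By Sard's theorem, choose $b\in(1,2)$ that is a regular value of $W$ along every arc and is not the value of $W$ at a station. Put $\mc B=\{W\le b\}$. Discard the arcs that start in $\mc B$. Cut every other arc that meets $\mc B$ shortly after its first entry, so that $W>1$ and $\dot W<0$ on its part in $\mc B$. Call these arcs \emph{terminal}. Let $\tau_e$ be the duration of the arc $e$.

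\begin{lemma}\label{lem:tube}
For each arc $e$ of a node $p$, there are smooth maps $\theta_e,V_e,\mb k_e$ on a neighborhood of $e$, and $\tau_e'>\tau_e$, such that
\begin{align*}
\hT_e&=\{V_e\le2,\ \theta_e\le\tau'_e\},\\
\mc T_e&=\{V_e\le1,\ \theta_e\le\tau_e\},\qquad
\mc C_e=\hT_e\cap\{\theta_e\ge\tau_e\}
\end{align*}
are compact subsets of $B(p,2\eta)$, and $\mc T_e^\circ$ contains the initial station. With $D_e$ denoting differentiation along $\mb F(\cdot,\mb k_e)$, the following properties hold:
\begin{itemize}
\item[T1] On $\hT_e$, one has $\mb k_e\in\Omega$ and $D_e\theta_e>0$. Also $D_eV_e<0$ where $V_e\ge1$.
\item[T2] Two sets $\hT_e,\hT_{e'}$ meet only if the arcs share an endpoint. If $e$ ends where $e'$ starts, then on $\hT_e\cap\hT_{e'}$ one has $\theta_e>2\tau_e/3$, $\theta_{e'}<\tau_{e'}/3$ and $D_e\theta_{e'}>0$. Also $D_eV_{e'}<0$ where $V_{e'}=1$.
\item[T3] If $e$ ends where $e'$ starts, then $\mc T_{e'}^\circ$ contains $\mc C_e$. It also contains $\hT_e\cap\hT_{e''}$ for every other arc $e''$ ending at that station.
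\item[T4] If $e$ is terminal, then $\mc C_e\subset\mc B^\circ$, and $W>1$ and $D_eW<0$ on $\hT_e\cap\mc B$. Otherwise $\hT_e\cap\mc B=\emptyset$.
\end{itemize}
\end{lemma}
\begin{proof}See Appendix~\ref{app:tube}.\end{proof}

\subsection{The primitives}
There are four kinds. The constant $\kappa$ is taken large enough for the sign claims below, and $M,\Lambda_0,\Lambda_1\ge1$ are fixed in Appendix~\ref{app:thm}.

\noindent{\bf Target:} Let $\rho_0=\Lambda_0e^{-\kappa/(2-W)}$ on $\{W<2\}$, extended by zero, and $\mb m_0=\rho_0\mb k_0$. The source is
\begin{equation}\label{hopf}
\rho_0\Big(\dv\mb F(\cdot,\mb k_0)-\frac{\kappa\,dW\cdot\mb F(\cdot,\mb k_0)}{(2-W)^2}\Big),
\end{equation}
which is nonnegative outside $\mc B^\circ$. This primitive is always on.

\noindent{\bf Tubes:} Let $\rho_e=\Lambda_1\omega_e(\theta_e)e^{-\kappa/(2-V_e)}$ on $\hT_e$, extended by zero, and $\mb m_e=\rho_e\mb k_e$. The smooth function $\omega_e\ge0$ equals $1$ up to $\tau_e/3$, is nondecreasing up to $\tau_e$, equals $M$ on $[2\tau_e/3,\tau_e]$, and vanishes beyond $\tau'_e$. By T1 and the computation \eqref{hopf}, the source is nonnegative outside $\mc T_e^\circ\cup\mc C_e$, for every $M$. The arc from $p^j$ to $q^{j+1}$ is switched on exactly when $p$ is active, $A_h(p)\neq\emptyset$ and $q=\pi_j(p,A_h(p))$.

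\noindent{\bf Collectors:} Consider a link $(\mc O,\mc O')$ of a chain, with the node $q$ chosen in $\mc O'$. For $\bxi\in\overline{\mc O}\setminus\mc B^\circ$, take a link trajectory from $\bxi$ to $q^0$. If it enters $\mc B^\circ$, stop it there before it reaches $\{W\le1\}$. Let $\mb u(t)$, $t\in[0,\tau]$, be its control. Take a smooth bump $\phi_0\ge0$ with $\phi_0(\bxi)>1$, and let $\phi_t$ be this density transported by the flow of $\mb F(\cdot,\mb u(t))$. The continuity equation shows that the primitive
\[
\Big(\int_0^\tau\phi_t\,dt,\ \int_0^\tau\phi_t\mb u(t)\,dt\Big)
\]
has source $\phi_0-\phi_\tau$. Choose the bump so narrow that all $\phi_t$ are supported in $B(q,2\eta)\setminus\{W\le1\}$, and $\phi_\tau$ is supported either in $\mc B^\circ$ or in $\mc T_e^\circ$ for every arc $e$ starting at $q^0$. Add finitely many such primitives so that the sum of the bumps is at least $1$ on $\overline{\mc O}\setminus\mc B^\circ$. This sum is the collector of the link. It is switched on exactly when $q$ is active.

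\noindent{\bf Shield:} Let $\rho_s=\alpha\chi(h)e^{\kappa h}$ and $\mb m_s=\rho_s\mb s_h$. The smooth cutoff $\chi\ge0$ equals $1$ up to $\epsilon$ and vanishes beyond $2\epsilon$. By Lemma~\ref{lem:chain}, the source is positive on $\mc S_h\cap\{h\le\epsilon\}$. Fix $\alpha>0$ so small that the source is at least $-1/2$ on $\mc S_h$ for all $h$. This primitive is always on.

The control law is \eqref{law} with these primitives.

\section{Applications}\label{sec:app}
\subsection{Bounded-input stabilization on the $n$-sphere}
Consider the model of \cite{ST} with an input bound:
\begin{equation}\label{sph}
\dot{\mb x}=\mb P(\mb x)\mb v,\qquad\dot{\mb v}=\mb u,\qquad\|\mb u\|\le\bar u,
\end{equation}
where $\mb x\in\mathbb S^n$, $\mb v\in\mathbb R^{n+1}$ and $n\ge2$.

\begin{proposition}\label{prop:sphere}
Fix $\mb x_d\in\mathbb S^n$, $\bar u>0$ and $0<\mu<\delta$. There is a static law for \eqref{sph}, using only $\mb x$, $\mb v$ and $\mc U\cap B(\mb x,\delta+\mu)$, with the following property. For every closed $\mc U\subset\mathbb S^n$ with $d_{\mc U}(\mb x_d)\ge\mu$, there is a compact set $\mc S\subset(\mathbb S^n\setminus\mc U)\times\mathbb R^{n+1}$ such that:
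\begin{enumerate}
\item On $\mc S$, the feedback is smooth and $\|\mb u\|\le\bar u$.
\item $\mc S$ is forward invariant, and $(\mb x_d,\mb 0)$ is almost globally asymptotically stable on $\mc S$.
\item $\mc S$ contains every $(\mb x,\mb v)$ such that $\mb x$ is joined to $\mb x_d$ by a path in $\{d_{\mc U}\ge\mu\}$ and
\begin{equation}\label{brake}
\frac{\|\mb v\|^2}{2\bar u}\le\min\{d_{\mc U}(\mb x),\delta\}-\mu.
\end{equation}
\end{enumerate}
\end{proposition}
\begin{proof}See Appendix~\ref{app:app}.\end{proof}

The left side of \eqref{brake} is the braking distance, and the margin $\mu$ can be chosen arbitrarily small.

\subsection{Attitude dynamics and underactuated vehicles}
\begin{proposition}\label{prop:hover}
Let $\mc X$ be complete and $N\ge3$. Let $\mc Q\ni\bxi_d$ be a compact submanifold without boundary, consisting of equilibria of \eqref{sys} with controllable linearization, whose equilibrium inputs form a smooth map $\mc Q\to\Omega^\circ$. For every $\mu>0$, there are $r>0$ and a static $\Omega$-valued law, using only $\bxi$ and $\mc U\cap B(\bxi,\mu)$, with the following property.

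For every closed $\mc U\subset\mc X$ with $d_{\mc U}(\bxi_d)\ge\mu$, the feedback is smooth on a compact forward invariant set disjoint from $\mc U$, on which $\bxi_d$ is almost globally asymptotically stable. This set contains $B(\mb q,r)$ whenever $\mb q$ is joined to $\bxi_d$ by a path in $\mc Q\cap\{d_{\mc U}\ge\mu\}$.
\end{proposition}
\begin{proof}See Appendix~\ref{app:app}.\end{proof}

One example is a rigid body with three bounded torques, with $\mc Q=\mathbb S^3\times\{\mb 0\}$. Another is a quadrotor whose bounded inputs allow hovering with some margin. Its bounded workspace is placed in a large flat torus, and $\mc Q$ is the set of hover states.

\section{A planar counterexample}
\begin{proposition}\label{prop:plane}
For $N=2$, there are a system and two environments that satisfy Assumptions~\ref{as:plant} and~\ref{as:h} and Statements~\ref{s1} and~\ref{s2} of Theorem~\ref{thm}, but not Statement~\ref{s3}.
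\end{proposition}
\begin{proof}
Take the union of the segments $\{\pm1\}\times[-3,3]$ and $[-1,1]\times\{0\}$, the return path $(1,3)\to(3,3)\to(3,-3)\to(1,-3)$, and the segment from $(-1,3)$ to $\bxi_d=(0,5)$. Let $\mc S_+$ be its closed $0.1$-neighborhood, with corners rounded symmetrically. Let $\mc S_-$ be the mirror image of $\mc S_+$ in the vertical axis. Choose smooth defining functions $h_\pm$ that agree on $[-2,2]^2$.

Call the four horizontal cross-sections of the corridors at $(\pm1,\pm1)$ \emph{gates}. Let $\dot\bxi=(0,2\psi(\bxi))+\mb u$ with $\|\mb u\|\le1$. The smooth function $\psi\ge0$ equals $1$ on the gates and is supported within $0.3$ of their centers. The drift is tangent to the walls, so both assumptions hold. Gates can be crossed only upward. The return path ensures Statement~\ref{s2}, and Statement~\ref{s1} follows from Remark~\ref{rem:map}.

Suppose a reactive law of range less than $1/2$ solves both environments. The two closed-loop fields agree on the H-shaped topological disk $\mc D$ between the gates. In $\mc S_+$, a convergent trajectory starting on the return path must at some time cross $\mc D$ from the lower right gate to the upper left gate. Likewise, some trajectory in $\mc S_-$ crosses $\mc D$ from the lower left gate to the upper right gate. The endpoints of these two crossings alternate on $\partial\mc D$, so the crossings intersect. By uniqueness of solutions they leave $\mc D$ through the same gate, a contradiction.
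\end{proof}

\section{Conclusion}
For strongly accessible, locally smoothly stabilizable control-affine systems of dimension at least three, and compact families of strict barriers with compact safe sets, a static locally sensing law achieves safe almost global stabilization whenever map-based designs do. On the $n$-sphere, this yields bounded-input controllers for arbitrary closed obstacles at any prescribed clearance. The result is one of existence, and the laws constructed may be large and slow. Finding compact, efficient versions remains open.

\appendix
\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
By time reversal, it suffices to fix the initial state $\bxi_0$ on $I=[0,\tau]$. Let $E$ map a variation supported in $I^\circ$ to the final state. Suppose that the rank of $dE$ is less than $N$ on a neighborhood of zero. Replace the control by one, $\bar{\mb u}$, at which the rank takes its maximum value $r$ on that neighborhood.

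Some $r$-dimensional space of variations is mapped locally onto an $r$-dimensional submanifold. By the constant rank theorem, every larger finite-dimensional space of variations is mapped locally into the same submanifold. Hence there is a function $\varphi$, with $d\varphi\ne0$ at $E(0)$, such that $\varphi\circ E$ vanishes near zero on every finite-dimensional space of variations.

Let $\Phi_t$ be the flow of $\mb F(\cdot,\bar{\mb u}(t))$, and put $\mb Y_i(t)=\Phi_t^*\mb g_i$ and $\psi=\varphi\circ\Phi_\tau$. Under a variation $\mb w$, the point $\Phi_t^{-1}(\bxi(t))$ follows the field $\sum_iw_i(t)\mb Y_i(t)$. Take $k$ variations with disjoint supports, differentiate once in each amplitude, and shrink the supports. This gives
\[
\big(\mb Y_{i_1}(t_1)\cdots\mb Y_{i_k}(t_k)\psi\big)(\bxi_0)=0
\]
for $0<t_1<\dots<t_k<\tau$. Differentiate in these times and let them tend to zero. Every product of the fields $\mb Y_i^{(j)}(0)$, and hence every element of the Lie algebra they generate, annihilates $\psi$ at $\bxi_0$.

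By induction on $j$, the field $\mb Y_i^{(j)}(0)=(\partial_t+\mathrm{ad}_{\mb f+\mb G\bar{\mb u}})^j\mb g_i|_{t=0}$ differs from $\mathrm{ad}^j_{\mb f}\mb g_i$ by an element of the Lie algebra generated by the $\mathrm{ad}_{\mb f}^{j'}\mb g_{i'}$ with $j'<j$. These fields therefore generate the algebra of Assumption~\ref{as:plant}. Thus $d\psi(\bxi_0)=0$, a contradiction.

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
Since $dh\ne0$ on $\partial\mc S_h$, the set $\mc S_h$ has arbitrarily small compact neighborhoods on whose boundary $h<0$. Each contains $\mc S_{h'}$ for all $h'$ near $h$. Hence $\mc P=\{(h,\bxi)\mid\bxi\in\mc S_h\}$ is compact, and so is $\mc K$.

By compactness, there are $\epsilon_0,c>0$ and a finite list of inputs such that one of them gives $dh\cdot\mb F\ge2c$ whenever $(h,\bxi)\in\mc P$ and $h(\bxi)\le\epsilon_0$. Decrease $\epsilon_0$ so that all $h$ exceed it on $\{W\le2\}$. Take a finite partition of unity $\{\psi_i\}$ near $\mc K$, with supports of diameter less than $R$. Let $\mb u_i(h)$ be the first input in the list that maximizes $\min_{\operatorname{supp}\psi_i}dh\cdot\mb F(\cdot,\mb u)$. Then $\mb s_h=\sum_i\psi_i\mb u_i(h)$ is reactive. If the partition is fine enough, equicontinuity of the $dh$ gives $dh\cdot\mb F(\cdot,\mb s_h)\ge c$ on $\mc S_h\cap\{h\le\epsilon_0\}$.

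By Statement~\ref{s2}, each pair in $\mc P$ with $h(\bxi)\ge\epsilon_0$ has a trajectory into $\{W<1\}$ on which $\min h>0$. The same control works for nearby pairs. Compactness gives one $\epsilon\in(0,\epsilon_0/2)$ such that all these trajectories can be chosen in $\{h>\epsilon\}$. This proves Claims~1 and~2.

Now let $(h,\bxi)\in\mc P$ with $h(\bxi)\ge\epsilon$. Applying $\mb s_h$ first if necessary, we get a trajectory of positive duration into $\{W<1\}$ with $h>\epsilon$ at all positive times. Divide it into pieces of diameter less than $\eta$. Approximate its control in $L^1$ by a smooth control, and apply Lemma~\ref{lem:reg} successively to both halves of each piece. By the implicit function theorem, small neighborhoods $\mc O_i$ of the division points form an $\eta$-chain. We may take $\overline{\mc O_i}\subset\mc S_h\cap\{h>\epsilon\}$ for $i\ge1$. This chain serves all nearby pairs, so compactness proves Claim~3.

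\subsection{Proof of Lemma~\ref{lem:arc}}\label{app:arc}
\subsubsection{Degenerate sets}
The fields $\mb f,\mb g_i$ have no common zero, so locally one of them is the first coordinate field. On $\Sigma$, components $2,\dots,N$ of all these fields vanish. They cannot all vanish to infinite order at a point, since every bracket there would then lie on one line. So at each point of $\Sigma$, some partial derivative of a component vanishes while its gradient does not. Thus $\Sigma$ lies in countably many hypersurfaces.

If $\mb F(\bxi,\mb u)=\mb 0$, then either $\mb G(\bxi)$ has rank at least two, or it has rank one and $\bxi\in\Sigma$. Hence $\{\mb F=\mb 0\}$ lies in countably many submanifolds of $\mc X\times\mathbb R^\ell$ of codimension two.

\subsubsection{Velocities at the stations}
At a point outside $\Sigma$, every open set of inputs gives infinitely many velocity directions. At each station, choose an input in $\Omega^\circ$ for each incident arc, so that the velocities are pairwise nonparallel and close to one nonzero vector. Change each control on short end intervals so that it takes these values. The change is small in $L^1$, so regularity lets us restore the final state by a small interior correction.

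Let $\mc Z$ be the set of tuples of smooth controls, one for each arc, with these end values and end states, whose trajectories have diameter less than $\eta$ and are regular on both halves. It is a nonempty, locally closed subset of a Fr\'echet space, and hence a Baire space.

\subsubsection{General position}
Regularity of one arc on a given interval is an open condition in $\mc Z$. It is also dense. To see this, shrink the interval so that it lies in one half. Apply Lemma~\ref{lem:reg}, holding the station at the end of that half fixed, and restore the other station by a correction in the other half. Using rational intervals, we see that the tuples regular on every subinterval form a residual set.

At such a tuple, the states at two distinct interior times of one arc, or at interior times of two arcs, can be varied independently to first order within $\mc Z$. One uses controllability before, between and after these times. The same holds for the state and the input at one interior time. Fix a compact set of such times or pairs of times. The implicit function theorem gives a finite-dimensional family in $\mc Z$ on which all these evaluations are submersions.

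An intersection of arcs, or a self-intersection, imposes $N\ge3$ conditions on two times. Meeting a station or $\{\mb F=\mb 0\}$ imposes at least two conditions on one time. By Sard's theorem, almost every member of the family avoids these events on the compact set. Avoidance is therefore dense in $\mc Z$, and it is open. A countable exhaustion by compact sets and Baire's theorem finish the proof.

\subsection{Proof of Lemma~\ref{lem:tube}}\label{app:tube}
Extend each arc, with its control $\bar{\mb u}$, to $[-t_0,\tau_e+t_0]$. For small $t_0$, the extended arcs are embedded and meet only at the common stations, because their tangents there are nonparallel. Choose coordinates $(\theta,\mb y)\in\mathbb R\times\mathbb R^{N-1}$ in which the arc is $t\mapsto(t,\mb 0)$. By Lemma~\ref{lem:arc}, we may require that $d\theta$ be positive on all incident velocities at the initial station.

Put $\mb u=\bar{\mb u}(\theta)+\mb w$. After a $\theta$-dependent linear change of $\mb y$,
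\begin{align*}
\dot\theta&=1+O(\|\mb y\|+\|\mb w\|),\\
\dot{\mb y}&=\mb B(\theta)\mb w+O(\|\mb y\|^2+\|\mb y\|\|\mb w\|).
\end{align*}
Regularity gives $\int_0^{\tau_e}\mb B\mb B^\top>0$. For small $\lambda,s>0$, define $\theta_e=\theta$, $\tau_e'=\tau_e+s\lambda$ and
\begin{align*}
\mb Y(\theta)&=\int_\theta^{\tau_e}\mb B\mb B^\top+\lambda\exp(\theta)\mb I,\\
\mb k_e&=\bar{\mb u}(\theta)-\mb B^\top\mb Y^{-1}\mb y,\\
V_e&=s^{-2}\mb y^\top\mb Y^{-1}\mb y+\zeta(\theta).
\end{align*}
Here $\zeta$ is smooth, $\zeta(-t_0)=3$, $\zeta'<0$ below $-t_0/2$, and $\zeta=0$ above $-t_0/2$. With $\mb p=\mb Y^{-1}\mb y$, one has
\[
D_e(\mb y^\top\mb Y^{-1}\mb y)=-\mb p^\top\big(\mb B\mb B^\top+\lambda\exp(\theta)\mb I\big)\mb p+O(\|\mb y\|^3).
\]
For fixed $\lambda$, one has $\|\mb y\|=O(s)$ on $\hT_e$. Thus T1 and T4 hold for small $s$. Two tubes can meet only within $O(s)$ of a common station. This gives T2 except for its last inequality.

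It remains to examine a station where $e$ ends with velocity $\mb v_e$ and $e'$ starts with velocity $\mb v_{e'}$. Magnify a chart centered there by $1/s$ and let $s\to0$. Then $V_{e'}$ converges in $C^1$ on compact sets to a nonnegative quadratic form $Q_\lambda$ with kernel $\mathbb R\mb v_{e'}$. Because the Gramian of $e'$ is positive definite, $Q_\lambda$ tends, as $\lambda\to0$, to a form $Q_0$ with the same kernel.

For the incoming arc, $\mb Y(\tau_e)=O(\lambda)$. The limit of the magnified $\hT_e$ therefore lies within $O(\sqrt\lambda)$ of the ray $\{-t\mb v_e\mid t\ge0\}$. The limit of $\mc C_e$ lies within $O(\sqrt\lambda)$ of the origin, and $\mb F(\cdot,\mb k_e)$ tends to $\mb v_e$. The ray crosses $\{Q_0=1\}$ exactly once, and $dQ_0\cdot\mb v_e<0$ at the crossing. Rays of different incoming arcs meet only at the origin, where $Q_0=0$. Hence T3 and the last inequality of T2 hold if we take first $\lambda$ and then $s$ small enough.

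\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}
Statement~\ref{s3} clearly implies Statement~\ref{s1}. Assume Statement~\ref{s1} and let $\bxi\in\mc S_h^\circ$. By Lemma~\ref{lem:reg}, the states reachable from $\bxi$ within $\mc S_h^\circ$ include an open set. This set meets the basin of $\bxi_d$. The closed-loop flow is an open map, so it preserves $\mc S_h^\circ$. This proves Statement~\ref{s2}.

Now assume Statement~\ref{s2}, and consider the law of Section~\ref{sec:con}.

\noindent{\bf Part 1: Locality and safety.} A tube or collector that is nonzero at $\bxi$ is switched by values of $h$ within distance $3\eta<R$ of $\bxi$. The shield uses only $h(\bxi)$ and $\mb s_h(\bxi)$. So the law has range $R$.

The denominator $\rho$ is positive on $\mc S_h$. The target primitive covers $\mc B$, the shield covers $\{h\le\epsilon\}$, and by Lemma~\ref{lem:chain} a collector that is on covers every other point. Thus $\mb k_h$ is as smooth as $h$. Where $h\le\epsilon/2$, only the shield is present, and so $\dot h\ge c$. Hence $\mc S_h$ is forward invariant.

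\noindent{\bf Part 2: Convergence from the tubes.} Tubes and collectors of active nodes outside $\mc S_h$ vanish on $\mc S_h$ and can be ignored. Let $\mc E$ be the set of arcs in $\mc S_h$ that are switched on, and put
\[
\mc T=\mc B\cup\bigcup_{e\in\mc E}\mc T_e.
\]
If $p\in\mc S_h$ is active and $p^j\notin\mc B$, exactly one arc of $\mc E$ starts at $p^j$. So each nonterminal $e\in\mc E$ has a unique successor $e^+\in\mc E$. For terminal $e$, write $\mc T_{e^+}=\mc B$.

On $\{W\le1\}$, one has $\mb k_h=\mb k_0$. On $\{1\le W\le b\}$, compute $\rho\dot W$ from \eqref{add}. The target term is at most a negative constant times $\Lambda_0$. The tube terms are nonpositive by T4, the collector terms are bounded, and the shield vanishes. Fix $\Lambda_0$ so large that $\dot W<0$ on $\mc B\setminus\{\bxi_d\}$, for all $M$ and $\Lambda_1$. Then $\bxi_d$ is asymptotically stable and attracts $\mc B$ uniformly.

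Next consider the compact set $\mc T_e^*=\mc T_e\setminus\mc T_{e^+}^\circ$. We claim that, for suitable $M$ and $\Lambda_1$,
\begin{equation}\label{trap}
\dot\theta_e>0\ \text{on }\mc T_e^*,\qquad\dot V_e<0\ \text{on }\mc T_e^*\cap\{V_e=1\}.
\end{equation}
By T2 and T3, the only tubes present on $\mc T_e^*$ are those of $e$, its predecessors and its successor. Use \eqref{add} again. The term of $e$ has the required strict signs by T1. The predecessor terms have the required signs by T2. Where the successor tube is present, T2 gives $\omega_e=M$ and $\omega_{e^+}=1$. For large $M$, the tube terms together therefore have the required signs, with a margin proportional to $\Lambda_1$. All other terms are bounded independently of $h$ and $\Lambda_1$. A large $\Lambda_1$ gives \eqref{trap}. There are finitely many switching patterns, so the same constants serve all $h$.

By T3 and T4, the end face of $\mc T_e$ lies in $\mc T_{e^+}^\circ$. So \eqref{trap} shows that a trajectory in $\mc T_e$ reaches $\mc T_{e^+}$ in bounded time. Successive arcs follow the rules $\pi_j$ cyclically. The index $j$ returns to zero within $L$ steps. By (P), the walk then visits a goal within $L$ further steps. The stations of goals lie in $\mc B$, so a terminal arc occurs within $2L$ steps. Hence $\bxi_d$ attracts $\mc T$ uniformly.

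\noindent{\bf Part 3: Almost every trajectory enters $\mc T$.} On $\mc S_h\setminus\mc T^\circ$, the target and tube sources are nonnegative, since each $\mc C_e$ lies in $\mc T^\circ$. The final bumps $\phi_\tau$ of the collectors that are on are supported in $\mc T^\circ$, so the collector sources are also nonnegative there. Where $h\le\epsilon$, the shield source is positive. Where $h\ge\epsilon$, Lemma~\ref{lem:chain} gives a collector with source at least $1$, while the shield source is at least $-1/2$.

The total source is thus positive on $\mc S_h\setminus\mc T^\circ$. Lemma~\ref{lem:vol} and Part~2 give almost global convergence and the exponential estimate.

\begin{remark}\label{rem:map}
For one known environment, Statement~\ref{s2} implies Statement~\ref{s1} in every dimension. Take any $b\in(1,2)$ and omit the tubes. Build one collector covering $(\mc S_h\cap\{h\ge\epsilon\})\setminus\mc B^\circ$ from trajectories that run in $\{h>\epsilon/2\}$ all the way to $\mc B^\circ$. Apart from locality, the proof above applies with $\mc T=\mc B$.
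\end{remark}

\subsection{Proofs of Propositions~\ref{prop:sphere} and~\ref{prop:hover}}\label{app:app}
\subsubsection{A finite family of clearance functions}
Let $\mc Q$ be $\mathbb S^n$ or the manifold of Proposition~\ref{prop:hover}, and let $\delta\ge5\varrho>0$. Fix a fine finite net of the $2\delta$-neighborhood of $\mc Q$ in the space containing $\mc U$. Let $\mc U'$ consist of the net points within one mesh size of $\mc U$. Mollify $\min\{d_{\mc U'},\delta\}$ on $\mc Q$ with a fixed narrow kernel, and multiply by a fixed constant slightly below $1$. This gives a smooth function $\sigma$, from a finite list, with
\[
\|\nabla\sigma\|\le1,\qquad|\sigma-\min\{d_{\mc U},\delta\}|\le\varrho.
\]
The value $\sigma(\mb q)$ depends only on $\mc U\cap B(\mb q,\delta+\varrho)$.

By Sard's theorem, some interval $[c_0,c_0+\Delta]\subset(\varrho,2\varrho)$ consists of regular values of every function in the list. Let $\mc Q_0$ be the component of $\{\sigma\ge c_0\}$ containing the target. On it, $d_{\mc U}\ge c_0-\varrho>0$. For $0\le t\le\Delta$, the gradient flow retracts $\mc Q_0$ onto $\mc Q_t=\mc Q_0\cap\{\sigma\ge c_0+t\}$, so $\mc Q_t$ is path connected.

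In both propositions, the linearization at each rest state is controllable. By local controllability, a path of rest states in $\{h>0\}$ can be followed within $\{h>0\}$. For Statement~\ref{s2}, it therefore suffices to approach safely a rest state over a set $\mc Q_t$ on whose rest states $h>0$.

\subsubsection{Proof of Proposition~\ref{prop:sphere}}
The input fields and their brackets with the drift span the tangent space. The feedback $\mb P(\mb x)\mb x_d-\mb v$ is a local stabilizer. So Assumption~\ref{as:plant} holds. Take $\varrho=R=\mu/5$, and let
\[
h=a(\sigma(\mb x)-c_0)-\tfrac12\|\mb z\|^2,\qquad\mb z=\mb v-\beta\nabla\sigma(\mb x).
\]
Choose $a<\bar u$ close to $\bar u$, and then $\beta>0$ small. Since $\sigma-c_0\ge\min\{d_{\mc U},\delta\}-3\mu/5$, the function $h$ is positive on the connected set described in Claim~3. That set therefore lies in $\mc S=\mc S_h$, which is compact and projects onto $\mc Q_0$.

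Consider the input $\mb u=\beta\frac{d}{dt}\nabla\sigma-a\mb z/\|\mb z\|$, with the last term omitted at $\mb z=\mb 0$. It is admissible on $\mc S_h$ for small $\beta$, and it gives
\[
\dot h\ge a\beta\|\nabla\sigma\|^2+a\|\mb z\|(1-\|\nabla\sigma\|).
\]
This is positive on $\{h=0\}$, because $c_0$ is a regular value. So Assumption~\ref{as:h} holds.

The same input drives $\mb z$ to zero in finite time without decreasing $h$. Afterwards $\dot{\mb x}=\beta\nabla\sigma$, so $\mb x$ reaches $\mc Q_\Delta$ with speed at most $\beta$. Braking stops it in $\mc Q_{\Delta/2}$. During braking, and at all rest states over $\mc Q_{\Delta/2}$, one has $h\ge a\Delta/2-2\beta^2>0$. Thus Statement~\ref{s2} holds, and Theorem~\ref{thm} gives the law. It uses $\mc U$ only within distance $\delta+\varrho+R<\delta+\mu$.

\subsubsection{Proof of Proposition~\ref{prop:hover}}
By linear controllability, Assumption~\ref{as:plant} holds on a tubular neighborhood of $\mc Q$, to which we restrict the system. Extend the equilibrium input to this neighborhood as a feedback. The induced linear system on each quotient $\mathsf T_{\mb q}\mc X/\mathsf T_{\mb q}\mc Q$ is controllable. Adding its LQR gain, which is smooth in $\mb q$, gives a feedback $\mb k_*$ with the following property. Its linearization vanishes on $\mathsf T_{\mb q}\mc Q$ and restricts to a Hurwitz map $\mb A$ on an invariant complement $E_{\mb q}$.

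Use tubular coordinates $(\mb q,\mb z)$ with $\mb z\in E_{\mb q}$. Choose a fiber metric with $\langle\mb z,\mb A\mb z\rangle\le-a\|\mb z\|^2$, $a>0$, and a compatible connection. For $\mb u=\mb k_*+\mb w$,
\[
\dot{\mb q}=\mb B_1\mb w,\qquad\dot{\mb z}=\mb A\mb z+\mb B_2\mb w,
\]
up to errors $O(\|\mb z\|^2+\|\mb z\|\|\mb w\|)$. Controllability makes $\mb B_1$ surjective, with a smooth right inverse $\mb B_1^+$. Let $C$ bound $\|\mb A^{-1}\mb B_2\mb B_1^+\|$.

Take $\delta=\mu/2$ and $\varrho=\mu/10$. Fix $K$ with $(2C+1)^2<K^2\Delta/8$. For small $\beta>0$, put $\mb w_*=\beta\mb B_1^+\nabla\sigma$ and
\[
\tilde{\mb z}=\mb z+\mb A^{-1}\mb B_2\mb w_*,\qquad h=\sigma(\mb q)-c_0-\frac{\|\tilde{\mb z}\|^2}{(K\beta)^2}.
\]
On $\mc S_h$, one has $\mb q\in\mc Q_0$ and $\mb z=O(\beta)$. Hence $\mc S_h$ is compact and misses $\mc U$. The input $\mb w=\mb w_*$ is admissible there, and it gives $\dot{\tilde{\mb z}}=\mb A\tilde{\mb z}+O(\beta^2)$ and
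\[
\dot h\ge\beta\|\nabla\sigma\|^2+\frac{a\|\tilde{\mb z}\|^2}{(K\beta)^2}-O(\beta^2).
\]
On $\{0\le h\le\Delta/2\}$, either $\sigma\in[c_0,c_0+\Delta]$ or the middle term is at least $a\Delta/2$. So $\dot h>0$ there for small $\beta$, which proves Assumption~\ref{as:h}.

Under this input, eventually $h\ge\Delta/2$ and $\|\mb z\|\le(C+1)\beta$. Then set $\mb w=\mb 0$. The norm of $\mb z$ decreases exponentially, $\mb q$ moves by $O(\beta^2)$, and $\|\tilde{\mb z}\|\le(2C+1)\beta$. The state thus converges to $\mc Q_{\Delta/4}$ with $h>\Delta/8$. The same bound holds on all of $\mc Q_{\Delta/4}$. This proves Statement~\ref{s2}.

Every path of clearance $\mu$ from $\bxi_d$ in $\mc Q$ lies in $\mc Q_\Delta$. Since the family is finite, $\mc S_h$ contains an $r$-neighborhood of $\mc Q_\Delta$ with $r$ independent of $\mc U$. Finally, apply Theorem~\ref{thm} with small $R$. The law uses $\mc U$ only within distance $\delta+\varrho+O(R+\beta)<\mu$.

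\begin{thebibliography}{99}
\bibitem{ST} M. Sawant and A. Tayebi, ``Dynamic constrained stabilization on the $n$-sphere (extended version),'' arXiv:2603.27382, 2026.
\bibitem{RK} E. Rimon and D. E. Koditschek, ``Exact robot navigation using artificial potential functions,'' \emph{IEEE Trans. Robot. Autom.}, vol. 8, 1992.
\bibitem{AL} A. Amiri and S. M. LaValle, ``Smooth feedback motion planning with reduced curvature,'' arXiv:2604.01614, 2026.
\bibitem{Rif} L. Rifford, ``Stratified semiconcave control-Lyapunov functions and the stabilization problem,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, vol. 22, 2005.
\bibitem{MC} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.
\bibitem{AK} O. Arslan and D. E. Koditschek, ``Sensor-based reactive navigation in unknown convex sphere worlds,'' \emph{Int. J. Robot. Res.}, vol. 38, 2019.
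\bibitem{LS} V. J. Lumelsky and A. A. Stepanov, ``Path-planning strategies for a point mobile automaton moving amidst unknown obstacles of arbitrary shape,'' \emph{Algorithmica}, vol. 2, 1987.
\bibitem{SPT} M. Sawant, I. Polushin, and A. Tayebi, ``Hybrid feedback control design for non-convex obstacle avoidance,'' arXiv:2304.10598, 2023.
\bibitem{MHS} A. S. Matveev, M. C. Hoy, and A. V. Savkin, ``Proofs of the technical results justifying a biologically inspired algorithm for reactive navigation of nonholonomic robots in maze-like environments,'' arXiv:1111.4767, 2011.
\bibitem{Ran} A. Rantzer, ``A dual to Lyapunov's stability theorem,'' \emph{Syst. Control Lett.}, vol. 42, 2001.
\bibitem{PPR} S. Prajna, P. A. Parrilo, and A. Rantzer, ``Nonlinear control synthesis by convex optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{Ela} K. Elamvazhuthi, ``Flow matching for measure transport and feedback control of control-affine systems,'' arXiv:2510.02706, 2025.
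\bibitem{BRK} R. R. Burridge, A. A. Rizzi, and D. E. Koditschek, ``Sequential composition of dynamically dexterous robot behaviors,'' \emph{Int. J. Robot. Res.}, vol. 18, 1999.
\bibitem{AKL} R. Aleliunas, R. M. Karp, R. J. Lipton, L. Lov\'asz, and C. Rackoff, ``Random walks, universal traversal sequences, and the complexity of maze problems,'' in \emph{Proc. 20th FOCS}, 1979.
\bibitem{Moo} C. Moore, ``Unpredictability and undecidability in dynamical systems,'' \emph{Phys. Rev. Lett.}, vol. 64, 1990.
\bibitem{Son} E. D. Sontag, ``Universal nonsingular controls,'' \emph{Syst. Control Lett.}, vol. 19, 1992.
\bibitem{Cor} J.-M. Coron, ``Linearized control systems and applications to smooth stabilization,'' \emph{SIAM J. Control Optim.}, vol. 32, 1994.
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
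\bibitem{Wil} F. W. Wilson, ``Smoothing derivatives of functions and applications,'' \emph{Trans. Amer. Math. Soc.}, vol. 139, 1969.
\end{thebibliography}
\end{document}
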